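# The Value of Signal Preview in Eco-driving: Regret Bounds of Matching Order for Well-Spaced Fixed-Time Traffic Lights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the loss in time and energy that a vehicle suffers when it knows only the next $m$ traffic lights. The vehicle is a double integrator with bounded speed and acceleration in free flow. The lights are periodic, may have offsets, and are far enough apart for the vehicle to steer around red phases. Over long corridors, the best worst-case loss per intersection is of order $\min\{1,H/m\}$, where $H$ is the least common multiple of the cycle lengths. If two cycle lengths have an irrational ratio, this loss stays above a positive constant for every $m$. Against a benchmark that keeps a time margin from red, similar bounds hold with a beat period of the cycles in place of $H$. Random offsets give a different rate. Suppose that the cycles are commensurate and each recurs regularly along the road, and that the offsets are independent with densities bounded below. Then receding horizon control with $m=O(\log N)$ is exactly optimal through all $N$ lights with high probability, and its expected loss per intersection is exponentially small in $m$.

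## I. Introduction

A vehicle that receives signal timings can adjust its speed early and cross intersections without stopping. Predictive cruise control is used for this purpose in [2], dynamic programming with uncertain timings in [3], and pruning of green windows in [4]. Meng and Cassandras [1] pose the task as an optimal control problem in travel time and energy, the ECO-AND problem, and show that the optimal acceleration is piecewise linear. In their example, planning two intersections together costs 10.29% less than planning them one at a time. Joint planning for several signals is also studied in [5]. In the vehicle experiments of [6], fuel economy improves as the communication range grows from 0.15 km to 1.2 km. Optimal approaches to one light with an unknown switching time are analyzed in [7], [8]. These works leave open how many intersections must be planned together to come close to the global optimum. We know of no earlier bound, upper or lower, on this number.

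Online optimization has results of the desired type. The loss decays exponentially in the prediction window for smooth, strongly convex costs [9]. A ratio $1+O(1/m)$ is obtained in [10] for nonconvex costs that satisfy a growth condition and an approximate triangle inequality, and the same paper shows that predictions do not help in convex body chasing. These theorems do not cover traffic lights. The constraints are hard and nonconvex, the choice of green windows is discrete, and time lost under a speed limit cannot be recovered.

This paper answers the question, up to constants, for the dynamics and cost of [1] under a spacing assumption that the road and vehicle limits of [1] satisfy. Theorem 1 shows that the worst case is governed by the arithmetic of the cycle lengths. Its lower bound holds for all policies, randomized ones included. Theorem 2 concerns commensurate, regularly recurring cycles with independent random offsets of density bounded below. It shows that, with high probability, repeatedly solving the problem of [1] on logarithmically many lights reproduces an exact global optimum. The formulation in [1] has zero offsets, whereas we allow arbitrary ones, and our lower bounds use this freedom.

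## II. Problem Formulation

The vehicle obeys
$$\dot x=v,\qquad \dot v=u,\qquad v_{\min}\le v\le v_{\max},\qquad u_{\min}\le u\le u_{\max},\tag{1}$$
where $0<v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$. A motion satisfying (1) is *admissible*. Light $i$ stands at $x_i=l_1+\dots+l_i$ and is green on the set
$$G_i=\varphi_i+[0,D_iT_i]+T_i\mathbb Z .$$
Here $T_i$ is its cycle length, $D_i$ its green fraction and $\varphi_i$ its offset. Let $t_i$ be the time at which the vehicle is at $x_i$. An admissible motion is *feasible* if $t_i\in G_i$ at each light it meets after its starting point.

**Problem 1 (ECO-AND [1]).** Given $\rho_t,\rho_u>0$, $x(t_0)=0$ and $v(t_0)=v_0\in[v_{\min},v_{\max}]$, minimize over feasible motions
$$J=\rho_t(t_N-t_0)+\rho_u\int_{t_0}^{t_N}u^2\,dt .$$

We call $\int u^2dt$ the energy and denote the optimal cost by $J^*$. Let $J^*_\delta$ be the optimal cost when every crossing must have *margin* $\delta$, that is, lie at distance at least $\delta$ from red. Thus $J_0^*=J^*$.

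We consider all corridors with arbitrary offsets and
$$l_i\in[l_-,l_+],\qquad D_i\in[D_-,D_+],\qquad T_i\in\mathcal P=\{P_1,\dots,P_d\}\subset[T_-,T_+],$$
where $l_-,T_->0$ and $0<D_-\le\frac12\le D_+<1$. No red phase is longer than $r=(1-D_-)T_+$. No road segment costs more than
$$M=\big(\rho_t+\rho_u\max\{u_{\min}^2,u_{\max}^2\}\big)\,l_+/v_{\min}.$$

Let $I_l(v,v')$ be the set of travel times of admissible motions over a distance $l$ from speed $v$ to speed $v'$. Since $d(v^2/2)/dx=u$, the profiles $v^2(x)$ form a compact convex set. Hence $I_l(v,v')$ is a compact interval, and we write $|I_l(v,v')|$ for its length. The following spacing condition is assumed throughout.

**Assumption 1.** There are a speed $v_c$ and a number $\gamma>0$ such that, for all $l\in[l_-,l_+]$ and $v\in[v_{\min},v_{\max}]$,
$$|I_l(v,v_c)|\ge r,\qquad |I_l(v_c,v)|\ge r,\qquad |I_l(v_c,v_c)|\ge 2r+\gamma .$$

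Some condition of this kind is needed, since otherwise an unseen light could make stop-free driving impossible. Section VI verifies it for the data of [1].

A *policy with preview $m\ge1$* chooses its motion from $x_i$ to $x_{i+1}$ knowing $N$ and the data $(l_j,T_j,D_j,\varphi_j)$ for $j\le i+m$ only. It may be randomized, and it must be feasible on every corridor. One example is *receding horizon control*, which at each light solves Problem 1 for the visible lights and drives the first segment of a solution. For $m=1$ this is the baseline of [1].

**Problem 2 (ECO-AND with limited preview).** Determine the minimax regret per intersection,
$$R_\delta(m)=\limsup_{N\to\infty}\ \inf_{\text{policies}}\ \sup\ \frac{\mathbb E J-J^*_\delta}{N},$$
where the supremum is over initial speeds and corridors of $N$ lights with $J^*_\delta<\infty$.

The main case is $\delta=0$. For $\delta>0$ only the benchmark must keep the margin, so lower bounds on $R_\delta$ do not depend on exact timing. Unless stated otherwise, constants depend only on the vehicle limits, the weights, $l_\pm$, $D_\pm$, $T_\pm$, $\gamma$ and $d$. In particular, they do not depend on the values $P_j$.

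## III. Main Results

A *state* at $x_i$ is a pair $(t,v)$. The first lemma measures the vehicle's freedom to choose its arrival time.

**Lemma 1.** *Fix a state at $x_i$, a speed $v'\in[v_{\min},v_{\max}]$ and $n\ge2$. The times at which $x_{i+n}$ can be reached with speed $v'$, crossing all intermediate lights on green, include a closed interval of length $(n-2)\gamma$.*

*Proof.* The vehicle can reach $x_{i+1}$ with speed $v_c$ throughout an interval of length at least $r$. Let $A$ and $I$ be closed intervals of length at least $r$. The set $A\cap G_j$ is nonempty, comes within $r$ of both ends of $A$, and has no gap longer than $r$. So $(A\cap G_j)+I$ is an interval of length at least $|A|-2r+|I|$. Apply this $n-2$ times with $I=I_l(v_c,v_c)$, gaining $\gamma$ each time, and once with $I=I_l(v_c,v')$, losing at most $r$. ∎

The proof also shows that every state has a feasible continuation. Problem 1 then has a solution, by compactness and lower semicontinuity.

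Put $\omega=(1/P_1,\dots,1/P_d)$. For $Q\ge1$, the *longest beat period of order $Q$* is
$$B(Q)=\max\Big\{\frac1{|k\cdot\omega|}:\ k\in\mathbb Z^d,\ \max_j|k_j|\le Q,\ k\cdot\omega\ne0\Big\}.$$
Note that $B(Q)\ge\max_jP_j$. Let $H=B(\infty)=\sup_QB(Q)$. If the cycles are commensurate, the numbers $k\cdot\omega$ form a cyclic group and $H$ is the least common multiple of the cycles. Otherwise these numbers are dense and $H=\infty$.

The next lemma is a form of the known filling-time estimates for linear flows on a torus [11]. We give a proof that is uniform in $\omega$, using a test function of the type due to Yudin and to Cohn and Elkies [12].

**Lemma 2.** *Let $\nu=\sqrt{d+1}$ and $1\le Q<\infty$. Every interval of length $2\nu B(Q)$ contains a time $\tau$ with $\operatorname{dist}(\tau,P_j\mathbb Z)\le\nu P_j/Q$ for all $j$.*

*Proof.* Let $\chi(\xi)=\cos\pi\xi$ for $|\xi|\le\frac12$ and $\chi=0$ elsewhere. Put $A=\chi*\chi\ge0$. Since $\chi''+\pi^2\chi$ is a sum of two positive point masses, $A$ is $C^2$ and $A''\ge-\pi^2A$. The function $a(z)=\int A(\xi)e^{2\pi iz\xi}d\xi$ is the square of a real function and is $O(z^{-4})$. On $\mathbb R^{d+1}$ define
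$$F(z)=(\nu^2-|z|^2)\prod_{j=0}^d a(z_j).$$
Its Fourier transform satisfies
$$\widehat F(\xi)=\Big(\nu^2+\frac{\Delta}{4\pi^2}\Big)\prod_jA(\xi_j)\ \ge\ \tfrac34\nu^2\prod_jA(\xi_j).$$
So $\widehat F\ge0$ and $\widehat F(0)>0$. Moreover $\widehat F$ vanishes outside $(-1,1)^{d+1}$.

Let $\bar t$ be the midpoint of the given interval and $B=B(Q)$. Poisson summation gives
$$\int_{\mathbb R}\sum_{n\in\mathbb Z^d}F\Big(\frac{t-\bar t}B,\,Q(t\omega-n)\Big)dt=\frac B{Q^d}\sum_{k\in\mathbb Z^d}\widehat F\Big(-Bk\cdot\omega,\frac kQ\Big)e^{2\pi i\bar t\,k\cdot\omega}.$$
By the definition of $B$, all terms with $k\cdot\omega\ne0$ vanish. The right side is therefore positive, so $F$ is positive at one of the points on the left. That point has norm less than $\nu$, which proves the claim. ∎

**Theorem 1.** *Under Assumption 1, there are constants $c,C>0$ such that, for all $m\ge1$ and $0\le\delta\le c$,*
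$$c\,\min\Big\{1,\frac{B(c/\delta)}m\Big\}\ \le\ R_\delta(m)\ \le\ C\,\min\Big\{1,\frac{B(C/\delta)}m\Big\}.$$
*In particular,*
$$c\,\min\{1,H/m\}\le R_0(m)\le C\,\min\{1,H/m\},$$
*and $R_0(m)\ge c$ for every $m$ if two cycle lengths have an irrational ratio. The lower bounds already hold for corridors with equal segment lengths and all $D_i=\frac12$.*

*Proof of the upper bound.* Every policy has regret at most $M$ per light, which settles the case $\delta=0$, $H=\infty$. Otherwise, put $L=H$ if $\delta=0$ and $L=2\nu B(\nu T_+/\delta)$ if $\delta>0$. Every closed interval of length $L$ contains a time $\tau$ within $\delta$ of a multiple of each cycle. Shifting a motion with margin $\delta$ by such a $\tau$ leaves it feasible.

Let $n=\lceil L/\gamma\rceil+2$. We may assume $m>n$. Divide the road into groups of $m$ segments. At the start $x_i$ of a group, the policy examines all admissible motions from $x_{i+n}$ to $x_{i+m}$, with any starting time and speed, that have margin $\delta$ at lights $i+n,\dots,i+m$. If there is none, then $J^*_\delta=\infty$ and any feasible motion will do. Otherwise it selects one whose cost is within $M$ of the infimum.

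By Lemma 1, the vehicle can use the first $n$ segments to join a feasible shift of the selected motion. It then follows that motion to the end of the group. The benchmark's own motion is among those examined, so the policy pays at most $(n+1)M$ more than the benchmark on this group. A final incomplete group does not affect the limit. Hence
$$R_\delta(m)\le M\min\Big\{1,\frac{L/\gamma+4}{m}\Big\},$$
and $L\ge T_-$ gives the stated form. ∎

The lower bound is proved in Section IV.

**Remark 1.** Periodic resynchronization with a good plan is also the idea behind the algorithm of [10]. Here resynchronizing means reaching a prescribed phase in every cycle at once, and its price is of the order of a beat period.

**Remark 2.** For the two cycles $T$ and $T(1+1/q)$, with $q$ a positive integer, $B(Q)=(q+1)T$ for all $Q\ge1$. The regret is then of order $\min\{1,q/m\}$ for all small margins. Thus nearly equal cycles require a much longer preview than equal ones.

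For almost every $\mathcal P$, the pigeonhole principle and the Borel–Cantelli lemma give $B(Q)=Q^{d-1+o(1)}$. The preview needed to reach a fixed small regret then grows like $\delta^{-(d-1)+o(1)}$ as $\delta\to0$.

## IV. Worst-Case Corridors

We construct a corridor on which the vehicle must choose between an early, energy-intensive motion and a late, smooth one. The lights that decide which choice was right lie beyond its preview. Each wrong choice costs an amount proportional to a beat period.

### A. Delay Coordinates

Define the *delay* $y=t-x/v_{\max}$. It never decreases along an admissible motion, and we call its increase over a stretch of road the *gain*. The cost of a stretch is
$$\rho_t\cdot\text{length}/v_{\max}+\rho_t\cdot\text{gain}+\rho_u\cdot\text{energy}.\tag{2}$$

In this section all segments have one length $l\in[l_-,l_+]$ and all $D_i=\frac12$. A light of cycle $P$ has *window* $W$ if it is green exactly when the delay at that light lies in $W+P\mathbb Z$. By the choice of offset, $W$ can be any closed interval of length $P/2$.

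A *ramp* of height $\Lambda$ over a distance $X$ is the motion with
$$y(x)=y(0)+\Lambda\,\psi(x/X),\qquad\psi(z)=3z^2-2z^3 .$$
It starts and ends at speed $v_{\max}$. Since $1/v=1/v_{\max}+y'$ and $u=-v^3y''$, it is admissible when $\Lambda/X$ and $\Lambda/X^2$ are small. Its energy is $\int v^5(y'')^2dx\le12v_{\max}^5\Lambda^2/X^3$.

Put $T=P_1$, $\eta=T_-/8$, $\sigma=\theta T$, $\varepsilon=\theta/16$, and
$$e_0=\frac{v_{\min}^5\sigma^2}{8l^3},\qquad e_1=\frac{12v_{\max}^5\sigma^2}{l^3},\qquad\pi_0=\frac{e_0}{8e_1}.$$
The number $\pi_0$ does not depend on $\theta$. Choose an irrational constant $\theta>0$ so small that a ramp of height $\sigma$ over one segment is admissible and
$$\sigma\le\eta/4,\qquad\rho_ue_0\le\rho_t\pi_0T.\tag{3}$$
Then choose an integer constant $p$ so large that a ramp of height at most $T$ over $p$ segments is admissible and has energy at most $e_0/16$. Both choices can be made uniformly in $l$ and $T$.

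Let $0\le\delta\le\delta_0$, where the constant $\delta_0\le\varepsilon T_-/(2d)$ is reduced once more below. In particular $\delta\le\sigma/16$. Fix a finite $Q\ge1$ with $2dQ\delta\le\varepsilon T_-$, and put $B=B(Q)\ge T$.

Call an admissible motion *nearly feasible* if each of its crossings lies within $\delta$ of green. We prove the lower bounds for this larger class, because Section V needs them in that form.

### B. Lights That Select an Arrival Time

A *gate* of cycle $P$ at level $s$ consists of three consecutive lights of cycle $P$ with windows
$$s+[-P/4,\,P/4],\qquad s+[-\delta,\,P/2-\delta],\qquad s+[\delta-P/2,\,\delta].$$
A motion with constant delay $s$ passes it with margin $\delta$.

Suppose a nearly feasible motion gains at most $\eta$ across the gate. By the first window, there is an integer $j$ such that $y-s-jP\in[-P/4-\delta,\ 3P/8+\delta]$ at all three lights. The second light excludes the values $(-P/2,-2\delta)$, and the third excludes $(2\delta,P/2)$. As $y$ is nondecreasing,
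$$|y-s-jP|\le2\delta\quad\text{at the third light.}\tag{4}$$

A *round* at level $s$ consists of $2d$ gates at that level, with cycles $P_1,\dots,P_d,P_1,\dots,P_d$. A *sieve* consists of $\lceil B/\eta\rceil$ rounds.

**Lemma 3.** *Let $j\in\mathbb Z$. A nearly feasible motion that enters a sieve at level $s$ with $y-s>(j-1+\varepsilon)B$ leaves it with $y-s\ge(j-\varepsilon)B$.*

*Proof.* Consider a round with gain at most $\eta$, and let $y$ be the delay at its midpoint. For each cycle $P$, (4) holds at both of its gates, and with the same integer because $\eta+4\delta<P$. Monotonicity gives $\operatorname{dist}(y-s,P\mathbb Z)\le2\delta$.

Let $k$ attain the maximum defining $B$. Then $(y-s)\,k\cdot\omega=\pm(y-s)/B$ is within $2dQ\delta/T_-\le\varepsilon$ of an integer.

If the conclusion failed, $(y-s)/B$ would stay in $(j-1+\varepsilon,\ j-\varepsilon)$ throughout the sieve. Every round would then gain more than $\eta$. The total gain would exceed $B$, which is impossible within that interval. ∎

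### C. Lights That Make Early Arrival Expensive

Let $q=\lceil B/(8T)\rceil$, so that
$$qT\le B,\qquad q\sigma\ge2\varepsilon B.\tag{5}$$
A *fork* consists of $q$ *cells*, whose lights all have cycle $T$. We construct it together with two reference motions, *early* and *late*, which travel at $v_{\max}$ except on the ramps listed below. They enter the fork in the same state, and they enter each cell with delays congruent modulo $T$. If $s$ is the early delay on entry, the cell has the following parts.

1. A gate at level $s$.
2. A sequence of $p$ segments on which the late motion ramps by $(T+\sigma)/2$.
3. Two lights with windows $s+[\delta-T/2,\ \delta]$ and $s+\sigma+[-\delta,\ T/2-\delta]$. Between them the early motion ramps by $\sigma$.
4. A sequence of $p$ segments on which the late motion ramps by $(T+\sigma)/2$. This restores the congruence, and it is omitted in the last cell.

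In part 3 the early motion has margin $\delta$, and the late motion has margin $\sigma/2-\delta\ge\delta$.

At a light in part 2 or 4, the two delays could differ by $T/2$ modulo $T$ only if some $\psi(i/p)$ were equal to $1/(1+\theta)$ or $\theta/(1+\theta)$. These numbers are irrational, so this does not occur. We can therefore choose a window containing both delays with a margin that is a positive constant times $T$. We reduce $\delta_0$ below these finitely many margins.

Over the fork, the early motion gains $q\sigma$ and uses energy at most $qe_1$. The late motion gains $(q-\frac12)(T+\sigma)$ and uses energy at most $qe_0/8$. Both gains are at most $3B/4$.

**Lemma 4.** *A nearly feasible motion that gains at most $2q\sigma$ over the fork uses energy at least $qe_0/2$ there, whatever its entry state.*

*Proof.* Since $2q\sigma\le q\eta/2$, at least half of the cells have gain at most $\eta$. Consider such a cell, and measure delay from the value $s+jT$ given by (4). After the gate the delay stays in $[-2\delta,\ 2\delta+\eta]$. It must then be at most $2\delta$ at the first light of part 3, and at least $\sigma-2\delta$ at the second.

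The segments leading to these two lights thus have gains at most $4\delta$ and at least $\sigma-4\delta$. Their travel times differ by at least $\sigma/2$, so their mean speeds differ by at least $\sigma v_{\min}^2/(2l)$. The speed changes by this much within a time $2l/v_{\min}$. By the Cauchy–Schwarz inequality, that takes energy at least $e_0$. ∎

### D. Proof of the Lower Bound

An *epoch* consists of three pieces.

- A fork.
- A sequence of $m$ lights of cycle $T$ that both references pass at speed $v_{\max}$ with margin $\sigma/4$. Such windows exist because the delays differ by $(T-\sigma)/2$ modulo $T$.
- A sieve. An independent coin places it at the early delay with probability $\pi_0$, and at the late delay otherwise.

The middle piece hides the coin from the policy, as the repeated requests do in the lower bound of [10]. The *benchmark* follows the reference selected by the coin, and both references of the next epoch start from its final state. It has margin $\delta$ everywhere. An epoch has a fixed number of lights, at most $m+C_1B$ for a constant $C_1$.

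**Lemma 5.** *Consider a random, nearly feasible motion through $n$ epochs, with any entry state. Suppose its gain over each fork is independent of that epoch's coin. Then its expected cost exceeds that of the benchmark by at least $(c_1n-\rho_t)B$, where $c_1>0$ is a constant.*

*Proof.* Let $z_k$ be its delay minus the benchmark's delay after $k$ epochs, and put $\kappa_k=\lfloor z_k/B+\varepsilon\rfloor$. In epoch $k$, let $Y$ be its gain over the fork and $E_k$ its total energy. We have $z_{k-1}\ge(\kappa_{k-1}-\varepsilon)B$.

The benchmark gains at most $3B/4$ in the epoch. So the delay on entering the sieve, measured from the sieve's level, exceeds $(\kappa_{k-1}-1+\varepsilon)B$. Lemma 3 gives $\kappa_k\ge\kappa_{k-1}$ in all cases.

*Case I: $Y\le2q\sigma$.* Lemma 4 gives $E_k\ge qe_0/2$.

*Case II: $Y>2q\sigma$.* With conditional probability $\pi_0$ the sieve is at the early level. The relative delay on entering it then exceeds $(\kappa_{k-1}-\varepsilon)B+q\sigma\ge(\kappa_{k-1}+\varepsilon)B$, by (5). Lemma 3 gives $\kappa_k\ge\kappa_{k-1}+1$.

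By (3) and (5), $\rho_t\pi_0B\ge\rho_uqe_0$. The two cases together yield
$$\mathbb E\big[\rho_tB(\kappa_k-\kappa_{k-1})+\rho_uE_k\big]\ge\rho_uqe_0/2 .$$
The benchmark's expected energy per epoch is at most $\pi_0qe_1+qe_0/8=qe_0/4$. Also $z_n-z_0\ge(\kappa_n-\kappa_0-1)B$. Summing over epochs and using (2), the expected difference in cost is at least $n\rho_uqe_0/4-\rho_tB$. Finally, $q\ge B/(8T)$. ∎

Now start the vehicle in the benchmark's initial state. Every policy with preview $m$ satisfies the hypotheses of Lemma 5, and the benchmark costs at least $J^*_\delta$. As in Yao's principle [13], some outcome of the coins gives at least the average regret. Letting $n\to\infty$, we obtain
$$R_\delta(m)\ge\frac{c_1B(Q)}{m+C_1B(Q)}.$$
Take $Q=\varepsilon T_-/(2d\delta)$ if $\delta>0$, and let $Q\to\infty$ if $\delta=0$. This completes the proof of Theorem 1. ∎

## V. Extension to Random Offsets

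The corridors of Section IV have carefully coordinated offsets. We now let the offsets be random, while the segment lengths, green fractions and cycles are fixed in advance.

**Assumption 2.** The cycles are commensurate, and each cycle in $\mathcal P$ occurs among any $n_0$ consecutive lights. The offsets are independent, and $\varphi_i\bmod T_i$ has density at least $\mu>0$ on $[0,T_i)$.

This covers a common cycle with uniform offsets. It also covers any common-cycle timing plan whose offsets carry independent Gaussian errors of a fixed positive variance. In this section constants may also depend on $\mathcal P$, $n_0$ and $\mu$.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c,C>0$ such that the following hold for all $m$ and $N$.*

*(a) Receding horizon control with preview $m$ satisfies*
$$\Pr(J\ne J^*)\le CNe^{-cm},\qquad\mathbb E(J-J^*)\le CNe^{-cm}.$$

*(b) If $d=1$, the segments have equal length, all $D_i=\frac12$ and $N\ge Cm$, then every policy with preview $m$ satisfies*
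$$\mathbb E(J-J^*)\ge Ne^{-Cm}.$$

In particular, a preview of $c^{-1}\log(CN/\epsilon)$ lights gives an exact global optimum with probability at least $1-\epsilon$.

### A. The Cost-to-Go

For Problem 1 with any final light, let $V_i(S)$ be the optimal cost-to-go from the state $S$ at $x_i$. All lights have period $H$. By Lemma 1, a vehicle in state $S$ can join the optimal motion from another state $S'$, shifted by a multiple of $H$, within $\lceil H/\gamma\rceil+2$ segments. Hence
$$|V_i(S)-V_i(S')|\le M_1:=(\lceil H/\gamma\rceil+2)M.\tag{6}$$
The bound is trivial if fewer segments remain. Applying (6) at both ends of any feasible motion $\Gamma$ from $x_i$ to $x_j$ gives, for all states $S,S'$,
$$V_i(S)-V_j(S')\le\operatorname{cost}(\Gamma)+2M_1.\tag{7}$$

### B. Blocks in Which All Optimal Motions Meet

Patterns that erase the influence of distant data are familiar from forecast horizons [14] and from products of random max-plus matrices [15]. Our state is continuous. We must therefore force both time and speed exactly, and do so on an open set of offsets.

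**Lemma 6.** *There are constants $n_*$ and $\epsilon_*>0$ with the following property. Every block of $n_*$ consecutive lights has target offsets such that, whenever its offsets are within $\epsilon_*$ of the targets, there are a light in the block and a time $t_*$ for which every optimal motion crosses that light with speed $v_{\max}$ at a time in $t_*+H\mathbb Z$. This holds for every instance of Problem 1 that starts, in any state, at some $x_i$ before the block and ends at a light after it.*

*Proof.* Let $g$ be the largest number of which all cycles are integer multiples, and put
$$\zeta=\tfrac1{20}\min\{g,\ D_-T_-,\ (1-D_+)T_-\}.$$
Fix an integer $K>3M_1/(\rho_t\zeta)$. We next choose $h>0$ small, with $(2K+2)h\le\zeta$, and then $s>0$ small in terms of $h$. Put $\epsilon_*=s^2/4$. The constants in $O(\cdot)$ do not depend on $h$ or $s$, and $o(1)$ refers to $s\to0$ with $h$ fixed. All estimates are uniform over blocks.

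*Step 1: The pattern.* The block consists of stages $k=1,\dots,2K+1$. Each stage is a *screen* of $n_0d\lceil T_+/\zeta\rceil$ lights followed by a *triple* of lights.

For each $P\in\mathcal P$ and each $w\in\zeta\mathbb Z\cap[6\zeta,P-6\zeta]$, assign a separate screen light of cycle $P$ to be red for delays in $[w-3\zeta,w+3\zeta]$. Let all screen lights be green for delays in $[-2\zeta,2\zeta]$. This is possible because every red and every green lasts at least $20\zeta$. After perturbing the offsets, these lights are still red on $[w-2\zeta,w+2\zeta]$ and green on $[-\zeta,\zeta]$.

In triple $k$, the first light turns green at delay $a_k$, the second turns green at delay $a_k'$, and the third turns red at delay $b_k$. The targets are $kh$, $kh+s$ and $kh+s+s^2$. After perturbation these values lie in $[0,\zeta]$ and satisfy
$$b_k-a_k\le2s,\qquad a_k'-a_k\ge s/2,\qquad0<b_k-a_k'\le3s^2/2.\tag{8}$$

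Let $\tau_k<\tau_k'<\tau_k''$ be the times of these three switches. Consecutive switching times in the block are separated by amounts lying between two positive constants. Regard $y$ as a function of time and put $f=\dot y=1-v/v_{\max}\ge0$. The energy is $v_{\max}^2\int\dot f^2dt$.

A motion whose delay stays in $(-7\zeta,7\zeta)$ passes triple $k$ on green exactly when
$$y(\tau_k)\ge a_k,\qquad y(\tau_k')\ge a_k',\qquad y(\tau_k'')\le b_k.\tag{9}$$
In that case the integral of $f$ over $[\tau_k,\tau_k'']$ is at most $2s$. Since $f$ is Lipschitz by (1),
$$y\in[a_k,b_k]\quad\text{and}\quad f=O(\sqrt s)\qquad\text{on }[\tau_k,\tau_k''].\tag{10}$$

Any data of the form (10) at $\tau_k''$ and at $\tau_{k+1}$ can be joined by taking $f$ quadratic, with the given end values and the required integral $h+O(s)$. For small $s$ this quadratic is concave and nonnegative, with $f,\dot f=O(h)$. So this *link* is admissible, passes the screen, and has energy $O(h^2)$.

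Let $\Gamma$ be the motion that has constant delay $a_k'$ on each $[\tau_k,\tau_k'']$, uses links in between, and has constant delay $a_1'$ on the first screen. It is feasible through the block, and its gain and energy are $O(Kh)$.

*Step 2: Optimal motions use the same green windows as $\Gamma$.* By (2) and (7), for small $h$ an optimal motion gains at most $3M_1/\rho_t$ over the block. So it gains at most $\zeta$ in some stage $k\le K$ and in some stage $k'\ge K+2$.

In either stage its delay is at distance less than $7\zeta$ from $P\mathbb Z$ for every cycle $P$, since otherwise it would meet a red screen light. The nearest multiples of the different cycles all lie in $g\mathbb Z$ and differ by less than $g$, so they coincide. Thus the delay is within $7\zeta$ of $jH$ in stage $k$ and of $j'H$ in stage $k'$, for integers $j\le j'$. Conditions (9) and (10) hold in these stages, with time and delay shifted by $jH$ and $j'H$ respectively.

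Suppose $j'>j$. Replace the motion between times $\tau_k''+jH$ and $\tau_{k'}+j'H$ by the corresponding part of $\Gamma$, shifted by $jH$, with its first and last links adjusted to the end data. Shift the rest of the motion earlier by $(j'-j)H$. The result is feasible, saves time at least $H$, and adds energy at most $O(Kh^2)$. For small $h$ this contradicts optimality.

Hence $j'=j$, and after a time shift we may assume $j=0$. By monotonicity the delay lies in $[0,\zeta]$ between the two triples. So (9) and (10) hold for the triples $K$, $K+1$ and $K+2$.

*Step 3: A convex problem at the central triple.* Put
$$(\xi_0,\dots,\xi_4)=(\tau_K'',\ \tau_{K+1},\ \tau_{K+1}',\ \tau_{K+1}'',\ \tau_{K+2}),\qquad U_i=[\xi_i,\xi_{i+1}],$$
and drop the index $K+1$ from $a,a',b$. Minimize $\frac12\int_{\xi_0}^{\xi_4}\dot f^2dt$ over $f\ge0$, subject to
$$y(\xi_1)\ge a,\qquad y(\xi_2)\ge a',\qquad y(\xi_3)\le b,$$
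with $y$ and $f$ fixed at $\xi_0$ and $\xi_4$ to their values on the optimal motion. The acceleration limits and the lower speed limit are omitted for now.

This strictly convex problem has a unique solution, which we denote by $f$. The optimal motion is a competitor, so the energy of $f$ is $O(1)$ and $f$ is uniformly Hölder continuous. Its integral over $[\xi_1,\xi_3]$ is at most $2s$. Therefore $f=o(1)$ on that interval.

The four integrals of a competitor over the $U_i$ can take any positive values, and the three inequalities can be satisfied strictly. The multiplier rule for convex programs [16, Thm. 28.2] thus applies. It shows that $f$ minimizes $\int(\frac12\dot f^2+\lambda f)\,dt$ among nonnegative functions with the same end values, where $\lambda$ equals a constant $\lambda_i$ on $U_i$. Moreover,

- $\lambda_0\le\lambda_1$, with equality unless $y(\xi_1)=a$;
- $\lambda_1\le\lambda_2$, with equality unless $y(\xi_2)=a'$.

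Variations give $\ddot f\le\lambda$ in the sense of distributions, with equality where $f>0$. So $\dot f$ could jump only downward and only at a zero of $f$, which is impossible at an interior minimum. Hence $f$ is $C^1$. It is concave on any interval where $\lambda\le0$. It is convex on any interval where $\lambda\ge0$, because it is nonnegative and locally convex where positive.

*Step 4: The central state.* On $U_0$, the function $f$ has end values $o(1)$ and integral $h+O(s)$, so it is not convex. Thus $\lambda_0<0$, and $f$ is a concave quadratic there. The same holds on $U_3$. Consequently
$$\alpha:=-\dot f(\xi_1)=\frac{6h}{|U_0|^2}+o(1),\qquad\beta:=\dot f(\xi_3)=\frac{6h}{|U_3|^2}+o(1).$$

If $\lambda_1\le0$, concavity would make $f$ negative on $U_1$. So $0<\lambda_1\le\lambda_2$, the function $f$ is convex on $[\xi_1,\xi_3]$, and $y(\xi_1)=a$. It follows that $f,\dot f=O(h)$ on all of $[\xi_0,\xi_4]$. For small $h$ the omitted limits hold, and the screens are passed because $y\in[0,\zeta]$. Thus $f$ is a feasible replacement for this part of the optimal motion, and by uniqueness the two coincide.

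After $\xi_1$, the slope $\dot f$ rises at rate $\lambda_1$ as long as it is negative and the time is in $U_1$. Over a time $\ell=\min\{\alpha/\lambda_1,|U_1|\}$, the function $f$ drops by at least $\alpha\ell/2$. Since $f(\xi_1)=o(1)$, we get $\alpha/\lambda_1=o(1)$. Likewise $\beta/\lambda_2=o(1)$.

So $\dot f$ vanishes at $\xi_1+\alpha/\lambda_1<\xi_2$ and at $\xi_3-\beta/\lambda_2>\xi_2$. By convexity $f$ is constant between these times. The constant is zero, because $\ddot f>0$ wherever $f>0$ there. Hence $v(\xi_2)=v_{\max}$ and
$$\int_{U_1}f\,dt=\frac{\alpha^3}{6\lambda_1^2},\qquad\int_{U_2}f\,dt=\frac{\beta^3}{6\lambda_2^2}.$$

If $y(\xi_2)>a'$, then $\lambda_1=\lambda_2$, and (8) gives
$$\frac{\alpha^3}{\beta^3}\ge\frac{a'-a}{b-a'}\ge\frac1{3s}.$$
This is impossible for small $s$, since $\alpha/\beta$ is bounded. Therefore $y(\xi_2)=a'$. The vehicle crosses the middle light of the central triple at speed $v_{\max}$ at the instant $t_*=\xi_2$ when it turns green. ∎

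### C. Proof of Theorem 2

Let $S_i$ be the policy's state at $x_i$, and let $V_i$ refer to the whole corridor. Define
$$r_i=(\text{cost paid from }x_i\text{ to }x_{i+1})+V_{i+1}(S_{i+1})-V_i(S_i).$$
Then $J-J^*=\sum_ir_i$, and $0\le r_i\le M+M_1$ by (6).

*(a)* If $i+m\ge N$, then $r_i=0$. Otherwise, suppose that lights $i+1,\dots,i+m-1$ contain a block whose offsets are within $\epsilon_*$ of their targets. Compare the controller's $m$-light plan with an optimal plan from $S_i$ to the end of the corridor.

By Lemma 6, both plans cross the same light at the same speed and at times congruent modulo $H$. Their parts before that light can therefore be exchanged, after shifting the remainders in time. Since the $m$-light plan is optimal for its own problem, its initial part costs no more than the other's. So it begins a globally optimal plan, and $r_i=0$.

These lights contain $\lfloor(m-1)/n_*\rfloor$ disjoint blocks. Each is close enough to its targets with probability at least $(2\epsilon_*\mu)^{n_*}$, independently of the others. Hence $\Pr(r_i\ne0)\le Ce^{-cm}$. Summing over $i$ proves both bounds.

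*(b)* Use Section IV with $\delta=\delta_0$, $Q=1$ and $B=T$. Choose a constant number of epochs for which the bound of Lemma 5 is at least $3M_1$. They occupy $n=O(m)$ lights.

Fix a stretch of $n$ consecutive lights, and let $X\ge0$ be the sum of the $r_i$ over its segments. Define a second law for the offsets as follows. Inside the stretch, draw them as in Section IV and add independent errors uniform on $[-\delta,\delta]$. Outside the stretch, keep the original law.

Under this second law the benchmark remains feasible. The policy's motion is nearly feasible for the unperturbed lights, and its gain over each fork is independent of that epoch's coin. By (7), $X$ is at least the policy's cost on the stretch, minus the benchmark's cost, minus $2M_1$. Lemma 5 shows that the mean of $X$ is at least $M_1$.

On the stretch, the second law has density at most $(2\delta)^{-n}$ and the original law has density at least $\mu^n$. Since $X\ge0$, its mean under the original law is at least $(2\delta\mu)^nM_1$. Summing over $\lfloor N/n\rfloor$ disjoint stretches proves (b). ∎

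**Remark 3.** The blocks of Lemma 6 can be recognized from the signal data. A vehicle that always reads just past the next such block, or to the end of the corridor, drives optimally with certainty. Under Assumptions 1 and 2, the expected number of lights it must read ahead is bounded independently of $N$.

## VI. Examples

Take the data of [1]: $l=200$ m, $D=\frac12$, $v_{\min}=2.78$ m/s, $v_{\max}=20$ m/s, $u_{\max}=2.5$ m/s² and $u_{\min}=-2.9$ m/s². Traversing the whole speed range down and up takes less than 147 m. So the slowest and the fastest motion over a segment each reach a speed limit, and
$$|I_l(v,v')|=\frac l{v_{\min}}-\frac l{v_{\max}}-\frac{(v-v_{\min})^2}{2|u_{\min}|v_{\min}}-\frac{(v'-v_{\min})^2}{2u_{\max}v_{\min}}-\frac{(v_{\max}-v)^2}{2u_{\max}v_{\max}}-\frac{(v_{\max}-v')^2}{2|u_{\min}|v_{\max}}.$$
This expression is concave in each speed, so it suffices to check the extreme speeds. With $v_c=5$ m/s,
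$$|I_l(v_c,v_c)|>57.09\text{ s},\qquad|I_l(v,v_c)|>41\text{ s},\qquad|I_l(v_c,v)|>38\text{ s}.$$
Assumption 1 thus holds for all cycles up to 57 s, including the 40 s cycle of [1]. Theorem 1 gives the following orders, with one pair of constants for all rows.

| Cycle lengths (s) | $H$ (s) | Order of $R_0(m)$ |
|---|---|---|
| 40 | 40 | $1/m$ |
| 40 and 50 | 200 | $\min\{1,5/m\}$ |
| 40 and 41 | 1640 | $\min\{1,41/m\}$ |
| 40 and $40\sqrt2$ | $\infty$ | $1$ |

The first three rows are unchanged by a small margin $\delta$. In the last row $B(Q)$ is of order $Q$, because $\sqrt2$ is badly approximable, so $R_\delta(m)$ is of order $\min\{1,1/(\delta m)\}$. For the first row with independent uniform offsets, Theorem 2 shows that the best expected loss per intersection on long corridors is $e^{-\Theta(m)}$.

## VII. Conclusions

For well-spaced periodic lights in free flow, we have determined the order of the benefit of planning several intersections jointly. The worst-case loss per intersection is of order $\min\{1,H/m\}$, so it vanishes with growing preview exactly when the cycles are commensurate. Under the random-offset model of Assumption 2, all optimal motions meet at recognizable points of the road, and logarithmic preview is exactly optimal with high probability.

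These results concern rates. The constants in the proofs are far from sharp and should not be used to size a communication range. We have not determined the rate for random offsets with incommensurate cycles, and we have not treated interfering traffic.
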